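# Falling Behind Without Freezing: *The basic switch distribution can lose half the exponent of the convergence rate*

Claude

*Autonomous unpublished manuscript*

## Abstract

In nonparametric i.i.d. problems, the switch distribution of Van Erven, Grünwald and De Rooij matches the cumulative Kullback-Leibler risk of every model selection criterion, provided that it may use *frozen*, that is outdated, versions of the prediction strategies. Freezing was introduced to cope with risks that increase with the sample size, and it was left open whether restricting such increases makes it unnecessary. We show that it does not. For every $\gamma\in(0,1)$ we construct three Bayesian strategies, with densities between $1/2$ and $3/2$, whose risks under the uniform distribution coincide and are eventually strictly decreasing. A simple data-dependent criterion selects among them with risk $O(n^{-\gamma})$. Without freezing, the switch distribution has risk of order $n^{-\gamma/2}$ at every large sample size, whatever its prior on switching sequences.

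We also prove a matching upper bound. It applies to finitely many Bayesian strategies whose densities are bounded below relative to the truth, and whose error cannot be reduced drastically by a single observation. With a standard prior, the unfrozen switch distribution then has cumulative risk $O(\sqrt{nR}+\sqrt{n\log n})$, where $R$ is the cumulative risk of any oracle. Our example satisfies these conditions and attains the bound up to a constant factor.

## 1 Introduction

We consider the problem of combining several prediction strategies, each associated with a statistical model, when the best one changes as data accumulate. The *switch distribution* [Van Erven et al., 2012] does this by averaging over sequences of strategies. Its main guarantee, Theorem 2 of that paper, is that on i.i.d. data its worst-case cumulative Kullback-Leibler (KL) risk is asymptotically no larger than that of any oracle that picks one strategy at each sample size. The oracle may use both the data and the true distribution. It must choose among polynomially many strategies, and its cumulative risk must grow faster than $(\log n)^{2+a}$ for some $a>0$.

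This guarantee is not proved for the *basic* switch distribution, which switches between the given strategies only. It is proved for an enlarged version, which can also switch to strategies that have stopped learning. The authors introduce these frozen strategies because the risk of an estimator may temporarily increase. In their Section 8.4 they ask whether some assumption on how much the risk may grow would give an analogue of their theorem for the basic version.

Our first main result, Theorem 1, answers this question negatively. It exhibits Bayesian strategies with bounded densities and eventually decreasing risk, for which a model selection criterion converges at rate $n^{-\gamma}$ and the basic switch distribution only at rate $n^{-\gamma/2}$. Changing the prior on switching sequences does not help. Neither does any other weighting rule that depends on the past log scores in a uniformly stable way.

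Our second main result, Theorem 3, shows that the loss can be no larger under two regularity conditions, both of which the example satisfies. Under those conditions, and for polynomial rates slower than $1/n$, the basic switch distribution with a standard prior guarantees exactly the square root of the oracle's rate.

### 1.1 Main Application: Freezing Cannot Be Removed

Arbitrary strategies can be rigged so that their quality is dictated by, say, the parity of the last outcome, but this would say little about statistics. Our strategies are Bayesian predictive distributions for fixed priors on i.i.d. models. They ignore the order of the data, their risks tend to zero, and one observation changes their error by at most a constant factor.

The example can be attached to standard nonparametric classes (Corollary 2). For Lipschitz densities, for instance, it gives three strategies for which the switch distribution attains the minimax cumulative rate $n^{1/3}$ with freezing, and has cumulative risk at least of order $n^{2/3}$ without.

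### 1.2 Main Idea: Rare and Brief Overfitting

The following account is informal. Let the data be uniform on $[0,1]$, and consider the model which says that exactly one binary digit of each outcome is biased. Every density in the model is wrong, but an average of many of them is nearly right. Bayes therefore predicts well as long as its posterior is spread over many digits.

We choose the prior so that the largest posterior weight at sample size $n$ is typically about $\rho=n^{-\gamma/2}$. The typical KL error is then about $\rho^2$. With probability about $\rho$, however, one digit has just had a lucky run and holds a constant share of the posterior. The error is then constant, so the *expected* error is about $\rho$.

A criterion that inspects the posteriors can avoid these episodes, because three independent strategies seldom have one together. A prediction that was frozen at a good moment is also unaffected by them. The basic switch distribution sees only the scores. An episode develops within a few observations, and by the time it has moved the weights, a constant fraction of its cost has been paid. The risk curves give no sign of this: all three are the same.

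### 1.3 Overview

Section 2 recalls the definitions. Section 3 presents the example and Section 4 the matching upper bound. Section 5 discusses earlier work and the limits of our results. Proofs are in the Appendix.

## 2 The Switch Distribution

### 2.1 Preliminaries

Logarithms are natural. Let $X_1,X_2,\ldots$ be i.i.d. with density $p^*$. A *prediction strategy* $p$ issues a density $p(\cdot\mid x^{n})$ for the next outcome after any data $x^n$. Its risk and cumulative risk are
$$r(p^*,p,n)=E\,D\big(p^*\,\|\,p(\cdot\mid X^{n-1})\big),\qquad R(p^*,p,n)=\sum_{i=1}^n r(p^*,p,i),$$
where $D$ is the KL divergence. We call $p$ *Bayesian* if it is the posterior predictive distribution for a fixed prior on a family of i.i.d. distributions $\{p_\theta\}$.

Given strategies $p_1,\dots,p_K$, an *oracle* $\omega$ chooses an index $\omega(p^*,x^n)$, and $p_\omega$ predicts the next outcome with the chosen strategy. A *model selection criterion* is an oracle that does not use $p^*$. We write $f\asymp g$ if $f/g$ stays between two positive constants for large arguments.

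### 2.2 Definition

Let $\pi$ be a prior on sequences $\mathbf k=(k_1,k_2,\ldots)$ of indices. The *basic switch distribution* is
$$p_{\rm sw}(x^n)=\int\prod_{i=1}^n p_{k_i}(x_i\mid x^{i-1})\,\pi(d\mathbf k).$$
A strategy *frozen at time $t$* keeps issuing the prediction $p_k(\cdot\mid x^{t-1})$ from time $t$ onwards. The *slow* switch distribution may also switch to strategies frozen at any earlier time. The *fast* one may also switch to copies that are updated only at prescribed times, which we take to be $1,2,4,\ldots$

We call a prior *standard* if it satisfies Condition 1 of Van Erven et al. [2012]. That condition lets the prior on the number of switches decay at most exponentially, and the priors on each switching time and on each new strategy at most polynomially in the sample size. We use it through their Lemma 9, which gives the following for all three versions. If an oracle chooses among the available strategies, and its choice is constant on each of $m$ intervals covering $1,\dots,n$, then
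$$R(p^*,p_{\rm sw},n)\le R(p^*,p_\omega,n)+Cm\ln(n+1),\tag{1}$$
where $C$ depends only on the prior.

### 2.3 Stable Score Rules

Our lower bound covers a wider class of methods.

**Definition 1.** A *score rule* measurably maps each real $K\times n$ table to a probability vector $(\alpha_1,\dots,\alpha_K)$. It predicts with $\sum_k\alpha_kp_k(\cdot\mid x^n)$, evaluating $\alpha$ at the table of log scores $\ln p_k(x_i\mid x^{i-1})$. The rule is *$\zeta$-stable* if, for every $n$, changing the table by at most $\zeta$ in total absolute value changes each $\alpha_k$ by at most $1/12$.

For the basic switch distribution, $\alpha_k$ is the posterior probability that $k_{n+1}=k$. A change of $\zeta$ in the table multiplies it by a factor between $e^{-2\zeta}$ and $e^{2\zeta}$. Hence the basic switch distribution is $1/30$-stable *for every prior $\pi$*. This includes Bayesian model averaging and Fixed-Share [Herbster and Warmuth, 1998] with any switching rate. Exponential weights with a bounded learning rate are also stable, with or without discounting or a sliding window.

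## 3 A Lower Bound for the Basic Switch Distribution

### 3.1 Models and Priors

Let $p^*$ be uniform on $[0,1]$. For $k\in\{1,2,3\}$ and $j\ge1$, let $\varepsilon_{k,j}(x)$ be $+1$ or $-1$ according to binary digit number $3(j-1)+k$ of $x$. Under $p^*$ these are independent fair signs. The models are
$$\mathcal M_k=\{p_{k,j}: j\ge1\},\qquad p_{k,j}=1+\tfrac12\varepsilon_{k,j}.$$

Fix $\gamma\in(0,1)$, and put $\beta=1-\gamma/2$ and $b=\beta/(1-\beta)$. Define a measure $m$ on $(0,1/4]$ and a function $H$ on $(0,\infty)$ by
$$m(dz)=\exp(-z^{-b})\,dz,\qquad H(v)=\int\frac{v^{z-1}}{\Gamma(z)}\,m(dz).$$
The function $H$ decreases continuously and strictly from $\infty$ to $0$. Let $u_j$ solve $H(u_j)=j$. These numbers are summable (Appendix A.1). Let $p_k$ be the Bayesian strategy that gives $p_{k,j}$ prior probability proportional to $u_j$.

Write $w_{k,j,n}$ for the posterior probability of $p_{k,j}$ within $\mathcal M_k$ after $n$ outcomes. Our criterion selects the model with the most diffuse posterior:
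$$\delta(x^n)=\arg\min_k Q_{k,n},\qquad Q_{k,n}=\sum_j w_{k,j,n}^2 .$$

### 3.2 The Risk Bounds

**Theorem 1** (Lower Bound Without Freezing). *Let $\gamma\in(0,1)$, and let $p^*$, $p_1,p_2,p_3$ and $\delta$ be as above.*

*(a) The risk $r(p^*,p_k,n)$ does not depend on $k$, is of order $n^{-\gamma/2}$, and is strictly decreasing for all large $n$.*

*(b) The criterion satisfies $r(p^*,p_\delta,n)=O(n^{-\gamma})$.*

*(c) For every $\zeta>0$ there are $c,C>0$ and $n_0$ such that every $\zeta$-stable score rule $p$ satisfies*
$$c\,n^{-\gamma/2}\le r(p^*,p,n)\le C\,n^{-\gamma/2}\qquad\text{for all }n\ge n_0 .$$
*In particular this holds for the basic switch distribution, with constants that do not depend on its prior.*

*(d) With a standard prior, the slow and fast switch distributions have cumulative risk $O(n^{1-\gamma})$.*

The same gap arises relative to the minimax risk of a nonparametric class.

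**Corollary 2.** *Let $\mathcal F$ be a class of densities on $[0,1]$ whose minimax cumulative risk is of order $n^{1-\gamma}$, and suppose that a Bayesian strategy $\bar p$ attains this order. Let $\mathcal M^*$ consist of the densities $p^*(y,x)=f(y)$ on $[0,1]^2$, with $f\in\mathcal F$. Consider the three Bayesian strategies $\bar p\otimes p_k$.*

*Then $\delta$, applied to the second coordinates, attains the minimax cumulative rate $n^{1-\gamma}$ on $\mathcal M^*$. So does the slow switch distribution with a standard prior. The basic switch distribution has cumulative risk at least $c\,n^{1-\gamma/2}$ for all large $n$, for every prior and every $p^*\in\mathcal M^*$.*

The assumptions hold for the usual Hölder balls of smoothness $\sigma>0$ with densities bounded away from zero, with $\gamma=2\sigma/(2\sigma+1)$ [Yang and Barron, 1999]. For $\bar p$ one may mix, with weights $1/(n(n+1))$, the uniform priors on the nets used there for each sample size $n$.

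#### 3.2.1 Remarks

1. Van Erven et al. mention $r(p^*,p_k,n+1)-r(p^*,p_k,n)\le O(1/n)$ as a possible growth condition. By (a), the example satisfies this and every other asymptotic restriction on increases of the risk.

2. One can also make the risk nonincreasing from $n=1$ onwards. Replace a sufficiently long initial stretch of the predictions of all three strategies by the fixed density $p_{1,1}$. By convexity, its risk is at least that of any of the predictive mixtures. The basic switch distribution then ignores the initial scores and remains stable, so (c) still applies.

3. With two strategies the same proofs give (a) and (c), and give (b) and (d) with an extra factor $\ln n$.

4. The uniform density is a limit of mixtures from each $\mathcal M_k$, but is not a limit of members of $\mathcal M_k$. Theorem 2 of Van Erven et al. explicitly allows such misspecification.

## 4 A Matching Upper Bound

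Now let $p^*$ be any density, and let $p_1,\dots,p_K$ be Bayesian strategies with arbitrary priors. Write $D_{k,n}=D(p^*\|p_k(\cdot\mid X^n))$ for the realised error.

**Condition 1.** There is a $B\ge1$ such that $p^*\le Bp_\theta$ for every density $p_\theta$ in each of the $K$ models.

**Condition 2.** There is an $A\ge1$ such that $D_{k,n-1}\le A(D_{k,n}+1/n)$ almost surely, for all $k$ and $n\ge1$.

Condition 2 says that, down to the level $1/n$, one observation improves a prediction by at most a constant factor. Neither condition asks the risk to be monotone.

**Theorem 3** (Cumulative Risk for the Basic Switch Distribution). *Suppose that $K$ Bayesian strategies satisfy Conditions 1 and 2, and that the basic switch distribution has a standard prior. Then, for every oracle $\omega$ and all $n\ge2$,*
$$R(p^*,p_{\rm sw},n)\le C\sqrt{n\,R(p^*,p_\omega,n)}+C\sqrt{n\ln n},$$
*where $C$ depends only on $A$, $B$, $K$ and the switching prior.*

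For uniform $p^*$, *every* choice of priors on the models of Section 3.1 satisfies both conditions, with $B=2$ and $A=81$. Indeed, one observation changes each posterior weight by at most a factor $3$, so $Q_{k,n-1}\le9Q_{k,n}$, and inequality (2) below applies.

In the example, the oracle $\delta$ has cumulative risk $O(n^{1-\gamma})$. Theorem 3 then gives $O(n^{1-\gamma/2})$, which Theorem 1(c) shows to be attained. The two theorems together also show that no oracle improves on the order $n^{1-\gamma}$. In particular $\delta$ meets the requirement of Van Erven et al. that its cumulative risk grow faster than $(\log n)^{2+a}$.

## 5 Discussion

### 5.1 Earlier Approaches

Van Erven et al. [2008] prove that the basic switch distribution attains minimax cumulative rates in particular settings, including histograms, exponential families and linear regression. Van der Pas and Grünwald [2018] show that the switch criterion for two nested exponential families is minimax up to a factor $\log\log n$. Koolen and De Rooij [2013] give regret bounds for many switching priors, in terms of the cost of describing the comparator sequence. We know of no earlier lower bound that separates the basic from the frozen versions. Ryabko [2016] shows that Bayesian mixtures can have linear regret, but for an uncountable class of predictors and without an i.i.d. assumption on the data.

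That Bayesian risk can increase was noted by Barron [1998]. Loog and Viering [2022] survey such behaviour, and Sellke and Yin [2025] prove monotonicity for several maximum likelihood estimators. Theorem 1 shows that monotonicity alone cannot extend the general oracle inequality to the basic switch distribution.

Our proofs borrow several ideas.

- Countably many independent, equally wrong hypotheses, of which a lucky one attracts the posterior, appear in the inconsistency example of Grünwald and Langford [2007].
- A power-law profile of weights keeps its shape when the weights are multiplied by i.i.d. factors. This comes from Ruelle's [1987] treatment of the random energy model. Mixtures of such profiles and their evolution are studied by Ruzmaikina and Aizenman [2005]. Our prior is a deterministic discretisation of such a mixture.
- Removing one hypothesis to obtain independence is the cavity method from the same literature.
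- The leave-one-out identity in Appendix B is standard [Gelfand and Dey, 1994].

### 5.2 Future Work

**Other comparators and rules.** Our criterion depends on the data. Theorem 1 does not exclude guarantees against oracles that ignore the data, or against particular criteria such as AIC. It also does not cover discontinuous score rules, such as selecting the model with the largest switch posterior.

**Weaker conditions.** We do not know whether Theorem 3 remains true, for a fixed number of strategies, without Condition 2.

## A Lower Bound Proofs

In this appendix $c$ and $C$ denote positive constants that depend only on $\gamma$.

### A.1 Preliminaries

For $q\in[1/2,3/2]$, Taylor's theorem gives $\frac29(q-1)^2\le q-1-\ln q\le2(q-1)^2$. The functions $\varepsilon_{k,j}$ are orthonormal. Hence, for any probability vector $\alpha$,
$$\frac1{18}\sum_k\alpha_k^2Q_{k,n}\le D\Big(p^*\,\Big\|\,\sum_k\alpha_kp_k(\cdot\mid x^n)\Big)\le\frac12\sum_k\alpha_k^2Q_{k,n}.\tag{2}$$

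The three strategies use disjoint sets of digits, so their posterior processes are independent and identically distributed. We drop the index $k$ when considering one of them, and write
$$L_{j,n}=\prod_{i=1}^np_{k,j}(X_i),\qquad Z_n=\sum_ju_jL_{j,n}.$$
Then $p_k(X^n)=Z_n/Z_0$ and $w_{j,n}=u_jL_{j,n}/Z_n$. The processes $(L_{j,n})_{n\ge0}$ are independent copies of $L_n=\ell_1\cdots\ell_n$, where the $\ell_i$ are independent copies of a variable $\ell$ that is uniform on $\{1/2,3/2\}$.

Let $\psi(z)=-\ln E\ell^{1-z}$. Its derivative has the sign of $3^{1-z}\ln(3/2)-\ln2$, which is positive for $z\le1/2$. Therefore
$$\psi(0)=0,\qquad c\le\psi'\le C\ \text{ on }[0,1/2],\qquad\lambda:=E\ell^{1/2}<1.\tag{3}$$

On $(0,1/4]$ we have $z\le1/\Gamma(z)\le\frac65z$. It follows that $H(1)<1$, so all $u_j<1$. Also $H(v)\le1/v$ for $v\le1$, and $H(v)\le v^{-3/4}$ for $v\ge1$. The counting function $N(v)=\#\{j:u_j\ge v\}$ equals $\lfloor H(v)\rfloor$, so
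$$0\le H(v)-N(v)\le\min\{1,H(v)\}\le v^{-1/2}.\tag{4}$$
Finally, $\sum_ju_j=\int_0^1N(v)\,dv\le\int m(dz)/(z\Gamma(z))<\infty$. So the prior is proper and $Z_n$ is a positive martingale.

### A.2 The Scale of the Marginal Likelihood

For $t\ge0$ and $s>0$ let
$$\Phi_t(s)=\int s^{1-z}e^{-t\psi(z)}\,m(dz).$$
For $y>0$, define $\xi(t,y)$ by $\Phi_t(e^{\xi(t,y)})=y$. Put
$$s_t=e^{\xi(t,1)},\qquad m_t(dz)=s_t^{1-z}e^{-t\psi(z)}m(dz),\qquad\rho_t=\int z\,m_t(dz).$$
By construction $m_t$ is a probability measure.

**Lemma 4.** *The function $\xi(t,y)$ is concave in $t$ for every $y$. For $y\in[1,2]$ and large $t$, it satisfies $\partial_t^2\xi(t,y)\le-\exp(-Ct^\beta)$. Moreover, $\ln s_t\asymp t^\beta$ and $\rho_t\asymp t^{-\gamma/2}$.*

*Proof.* Take $t$ large and let $I_t=[t^{\beta-1},2t^{\beta-1}]$. By (3), the quantity $t\psi(z)+z^{-b}$ is at least $ct^\beta$ for every $z\in(0,1/4]$: use the first term if $z\ge t^{\beta-1}$ and the second otherwise. On $I_t$ it is at most $Ct^\beta$. Hence $-\ln\Phi_t(1)\asymp t^\beta$. For $s\ge1$ we have $s^{3/4}\Phi_t(1)\le\Phi_t(s)\le s\,\Phi_t(1)$, so $\ln s_t\asymp t^\beta$. Note also that $s_t>1$ for all $t\ge0$, since $\Phi_t(1)<1$.

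Fix $y$, and let $\langle\cdot\rangle$ denote the mean under the probability measure $y^{-1}e^{(1-z)\xi-t\psi(z)}m(dz)$. Differentiating the defining equation twice in $t$ gives
$$\xi'=\frac{\langle\psi\rangle}{\langle1-z\rangle}>0,\qquad\xi''=-\frac{\langle g^2\rangle}{\langle1-z\rangle},\qquad\text{where }g(z)=(1-z)\xi'-\psi(z).$$
This proves concavity. By (3) the slope of $g$ is at most $-c$, so $\int_{I_t}g^2\,dz\ge c|I_t|^3$. For $y\in[1,2]$ we have $\xi\ge0$, so the measure has density at least $\frac12\exp(-Ct^\beta)$ on $I_t$. The bound on $\xi''$ follows.

Now let $y=1$. The formula for $\xi'$ and (3) give $\xi'(t)\asymp\rho_t$. By concavity and positivity of $\xi$, for any $M>1$,
$$\frac{\xi(Mt)-\xi(t)}{(M-1)t}\le\xi'(t)\le\frac{\xi(t)}t .$$
Since $\xi(t)\asymp t^\beta$, a sufficiently large constant $M$ gives $\xi'(t)\asymp t^{\beta-1}=t^{-\gamma/2}$. □

Let $e_n=s_n^{1/2}\lambda^n$. Since $\beta<1$, this is exponentially small in $n$. Let $P_z$ be the law of $(\ell_1,\dots,\ell_n)$ tilted by the density $L_n^{1-z}e^{n\psi(z)}$.

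**Lemma 5.** *For every $v>0$ and every event $F$ determined by $\ell_1,\dots,\ell_n$,*
$$0\le\int\frac{v^{z-1}}{\Gamma(z)}\,P_z(F)\,m_n(dz)-\sum_jP(s_nu_jL_n\ge v,\ F)\le e_nv^{-1/2}.$$

*Proof.* The sum equals $E[N(v/(s_nL_n))\mathbf 1_F]$. By Fubini's theorem the integral equals $E[H(v/(s_nL_n))\mathbf 1_F]$. Apply (4) and $EL_n^{1/2}=\lambda^n$. □

Write $V_j=s_nu_jL_{j,n}$, so that $s_nZ_n=\sum_jV_j$.

**Lemma 6.** *For large $n$ and all $y\in(0,1]$,*
$$P\big(s_nZ_n\notin[\tfrac12,2]\big)\le C\rho_n,\qquad P(Q_n>y)\le C\rho_n/\sqrt y .$$

*Proof.* By Lemma 5, $\sum_jP(V_j\ge v)\le\frac65\rho_n/v$ for $v\le1$. Hence, for $h\le1$,
$$\sum_jE(V_j\wedge h)^2=\int_0^h2v\sum_jP(V_j\ge v)\,dv\le3\rho_nh.\tag{5}$$
Integrating Lemma 5 over $v\in(0,1)$ shows that $\sum_j(V_j\wedge1)$ has mean in $[1-2e_n,\frac65]$. By independence and (5), its variance is at most $3\rho_n$. It equals $s_nZ_n$ unless some $V_j$ exceeds $1$, which has probability at most $\frac65\rho_n$. Chebyshev's inequality gives the first claim.

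For the second claim, let $h=\sqrt y/2$. If $Q_n>y$ and $s_nZ_n\ge1/2$, then $\sum_jV_j^2>h^2$, and therefore $\sum_j(V_j\wedge h)^2\ge h^2$. By (5) and Markov's inequality, this has probability at most $3\rho_n/h$. Add the probability that $s_nZ_n<1/2$. □

### A.3 Proof of Theorem 1(b) and (d)

By (2), independence of the three strategies and Lemma 6,
$$r(p^*,p_\delta,n+1)\le\frac12\int_0^1P(Q_n>y)^3\,dy\le\frac12\int_0^1\min\Big\{1,\frac{C\rho_n}{\sqrt y}\Big\}^3dy=O(\rho_n^2).$$
By Lemma 4 this is (b).

For (d), consider the oracle that at each time $t=2^i$ takes the strategy $\delta(x^{t-1})$, frozen at $t$, and keeps it through time $2t-1$. It is available to both the slow and the fast version. The data are i.i.d., so its risk throughout this interval is $r(p^*,p_\delta,t)$. Its cumulative risk is thus $O(n^{1-\gamma})$, and (1) adds $O((\ln n)^2)$. □

### A.4 Proof of Theorem 1(c)

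Integrating the tail bound of Lemma 6 gives $EQ_n\le C\rho_n$. With (2), this proves the upper bound.

For the lower bound we may assume $\zeta\le1$. Let $n$ be large, where the threshold depends only on $\gamma$ and $\zeta$. Let $\alpha_1,\alpha_2,\alpha_3$ be the weights after $n$ outcomes. One of them is always at least $1/3$, so some $k$ has $P(\alpha_k\ge1/3)\ge1/3$. Fix this $k$ and write $\alpha=\alpha_k$. By (2), it suffices to bound
$$E[\alpha^2Q_n]=\sum_jE[\alpha^2w_{j,n}^2]$$
from below by a constant multiple of $\rho_n$. Put $\eta=1/100$ and $h=\eta\zeta/2$.

*Step 1: removing one digit.* For each $j$, let
$$Z_i^{-j}=Z_i-u_jL_{j,i},\qquad T_j=s_nu_j\sum_{i=0}^nL_{j,i}.$$
Row $k$ of the score table has entries $\ln(Z_i/Z_{i-1})$. Let $\alpha^{-j}$ be the weight that the rule gives to $k$ when these entries are replaced by $\ln(Z_i^{-j}/Z_{i-1}^{-j})$. The two tables differ in total by at most
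$$2\sum_{i=0}^n\ln\frac{Z_i}{Z_i^{-j}}\le2\sum_{i=0}^n\frac{u_jL_{j,i}}{Z_i^{-j}} .$$
Stability therefore gives the implication
$$\min_{0\le i\le n}s_nZ_i^{-j}\ge\eta\ \text{ and }\ T_j\le h\quad\Longrightarrow\quad|\alpha-\alpha^{-j}|\le\tfrac1{12}.\tag{6}$$
Define
$$G_j=\Big\{\min_{0\le i\le n}s_nZ_i^{-j}\ge\eta,\quad s_nZ_n^{-j}\le2,\quad\alpha^{-j}\ge\tfrac14\Big\}.$$
This event is independent of the process $(L_{j,i})_{i\le n}$.

*Step 2: $G_j$ is likely.* Let $G$ be the event that $\min_{i\le n}s_nZ_i\ge2\eta$, $s_nZ_n\le2$ and $\alpha\ge1/3$. Stop the martingale $s_nZ_i$ when it first falls below $2\eta$. Markov's inequality, conditional on the past at that time, gives
$$P\Big(\min_{i\le n}s_nZ_i<2\eta,\ s_nZ_n\ge\tfrac12\Big)\le4\eta .$$
By Lemma 6, $P(G)\ge1/3-4\eta-C\rho_n$.

Call $j$ *light* if $s_nu_j<n^{-2}$. For light $j$, Markov's inequality gives $P(T_j>h)\le(n+1)/(hn^2)$. On $G\cap\{T_j\le h\}$ we have $s_nZ_i^{-j}\ge2\eta-h\ge\eta$ for all $i\le n$, and then (6) shows that $G_j$ holds. Hence
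$$P(G_j)\ge\tfrac14\qquad\text{for every light }j.\tag{7}$$

*Step 3: lucky runs are sudden.* Under $P_z$ the factors $\ell_i$ are i.i.d. By (3),
$$E_z\ell^{-1/4}=e^{\psi(z)-\psi(z+1/4)}\le e^{-c}\qquad(0<z\le\tfrac14).$$
Subadditivity of the fourth root gives $E_z(\sum_{i=0}^nL_i/L_n)^{1/4}\le\sum_{i=0}^ne^{-c(n-i)}\le C$. So there is a constant $M\ge1$ such that $F=\{\sum_{i=0}^nL_i\le ML_n\}$ has $P_z(F)\ge1/2$ for all $z$ and $n$.

Put $v=h/(2M)$ and
$$F_j=\Big\{v\le V_j<2v,\quad\sum_{i=0}^nL_{j,i}\le ML_{j,n}\Big\}.$$
On $F_j$ we have $T_j\le MV_j\le h$. Since $v^{z-1}-(2v)^{z-1}\ge1-2^{-3/4}>2/5$, applying Lemma 5 at $v$ and at $2v$ gives
$$\sum_jP(F_j)\ge\tfrac15\rho_n-e_nv^{-1/2}.$$
The number of indices that are not light is $N(1/(n^2s_n))\le n^2s_n$. Each has $P(F_j)\le E(V_j/v)^{1/2}\le e_nv^{-1/2}$. Their total contribution is exponentially small, so
$$\sum_{j\text{ light}}P(F_j)\ge\tfrac16\rho_n.\tag{8}$$

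*Step 4: conclusion.* On $F_j\cap G_j$, implication (6) gives $\alpha\ge1/6$. On the same event,
$$w_{j,n}=\frac{V_j}{V_j+s_nZ_n^{-j}}\ge\frac v3 .$$
The events $F_j$ and $G_j$ are independent. By (7) and (8),
$$E[\alpha^2Q_n]\ge\Big(\frac v{18}\Big)^2\sum_{j\text{ light}}P(F_j)P(G_j)\ge c\,\zeta^2\rho_n .$$
Lemma 4 completes the proof. □

### A.5 Proof of Theorem 1(a)

The three risks are equal by symmetry. Their order follows from (c), applied to the rule that always uses $p_k$. It remains to prove monotonicity. Since $r(p^*,p_k,n)=E\ln Z_{n-1}-E\ln Z_n$, we must show that $-E\ln Z_n$ has negative second differences for large $n$.

We first approximate the Laplace transform of $Z_n$. Fix $s>0$, and let $g_j=E(1-e^{-su_jL_n})$ and $S=\sum_jg_j$. Then $Ee^{-sZ_n}=\prod_j(1-g_j)$, and
$$S=E\int_0^\infty N\big(v/(sL_n)\big)\,e^{-v}\,dv .$$
With $H$ in place of $N$, the right side is exactly $\Phi_n(s)$. By (4) and the inequality $1-e^{-y}\le\sqrt y$,
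$$0\le\Phi_n(s)-S\le2\sqrt s\,\lambda^n,\qquad\bar g:=\sup_jg_j\le\sqrt s\,\lambda^n .$$
If $\bar g\le1/2$, then $e^{-S(1+\bar g)}\le\prod_j(1-g_j)\le e^{-S}$, so the product differs from $e^{-S}$ by at most $Se^{-S}\bar g\le\bar g$. If $\bar g>1/2$, the difference is at most $1\le2\bar g$. In both cases
$$\big|Ee^{-sZ_n}-e^{-\Phi_n(s)}\big|\le4\sqrt s\,\lambda^n.\tag{9}$$

For $s\ge\lambda^{-n}$ and large $n$, Lemma 4 gives $\Phi_n(s)\ge(s/s_n)^{3/4}\ge3\sqrt s$, and hence $S\ge\sqrt s$. Both terms on the left of (9) then lie in $[0,e^{-\sqrt s}]$. Splitting the integral at $\lambda^{-n}$, we obtain
$$\int_0^\infty\big|Ee^{-sZ_n}-e^{-\Phi_n(s)}\big|\,\frac{ds}s\le10\,\lambda^{n/2}.\tag{10}$$

Let $Y$ be a standard exponential variable. Then $e^{-\Phi_n(s)}=P(\xi(n,Y)>\ln s)$ and $e^{-s}=P(\ln Y>\ln s)$. The variable $\xi(n,Y)$ is integrable, because $|\xi(n,y)-\xi(n,1)|\le\frac43|\ln y|$. Therefore
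$$\int_0^\infty\big(e^{-\Phi_n(s)}-e^{-s}\big)\frac{ds}s=E\,\xi(n,Y)-E\ln Y .$$
We also have $-\ln Z_n=\int_0^\infty(e^{-sZ_n}-e^{-s})\,ds/s$, and $\ln Z_n$ is bounded for fixed $n$. Taking expectations and using (10) gives
$$-E\ln Z_n=E\,\xi(n,Y)-E\ln Y+O(\lambda^{n/2}).$$
By Lemma 4, the second difference of $\xi(\cdot,Y)$ at $n$ is never positive, and it is at most $-\exp(-Cn^\beta)$ when $Y\in[1,2]$. Since $\beta<1$, this outweighs the error $O(\lambda^{n/2})$ for all large $n$. □

### A.6 Proof of Corollary 2

Adding an independent coordinate with a known distribution does not change the minimax cumulative risk. For one inequality, predict that coordinate exactly. For the other, note that marginalising cannot increase the KL divergence on $n$ outcomes.

The risk of a product prediction is the sum of the risks of its factors. By Theorem 1(b), the worst-case cumulative risk of $\delta$ is therefore $O(n^{1-\gamma})$. It is also at least the minimax risk, so Theorem 2 of Van Erven et al. [2012], as stated in Section 1, gives the claim for the slow switch distribution.

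In the basic switch distribution the common factor $\bar p$ cancels from the posterior on switching sequences. Its risk is thus the risk of $\bar p$ plus a risk to which Theorem 1(c) applies. Summing over sample sizes gives the lower bound. □

## B Upper Bound Proof

We first consider one Bayesian strategy with prior $w$. Let $\ell_\theta=p_\theta/p^*$. For a finite set $S$ of sample indices, put
$$Z_S=\int\prod_{i\in S}\ell_\theta(X_i)\,w(d\theta),\qquad\Lambda_S=\frac1{|S|}\sum_{i\in S}\frac{Z_{S\setminus\{i\}}}{Z_S}.$$
Write $Z_n$ and $\Lambda_n$ when $S=\{1,\dots,n\}$. The leave-one-out statistic $\Lambda_n$ controls the strategy's loss on the next $m$ outcomes.

**Lemma 7.** *Under Condition 1, for all $n,m\ge1$,*
$$E\left[\frac{Z_n}{Z_{n+m}}\Big(\frac{n\Lambda_n+mB}{n+m}\Big)^{-m}\right]\le1 .$$

*Proof.* Let $N=n+m$, fix $X^N$, and put $\bar u(\theta)=N^{-1}\sum_{i\le N}1/\ell_\theta(X_i)$. Let $S\subset\{1,\dots,N\}$ have $n$ elements, and consider the posterior given the outcomes in $S$. The posterior mean of $1/\ell_\theta(X_i)$ equals $Z_{S\setminus\{i\}}/Z_S$ for $i\in S$, and is at most $B$ for $i\notin S$. So the posterior mean of $\bar u$ is at most $U_S=(n\Lambda_S+mB)/N$. Jensen's inequality gives
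$$Z_SU_S^{-m}\le\int\Big(\prod_{i\le N}\ell_\theta(X_i)\Big)\,\bar u(\theta)^{-m}\prod_{i\notin S}\frac1{\ell_\theta(X_i)}\,w(d\theta).$$
Maclaurin's inequality [Hardy et al., 1952, Theorem 52] says that the average product of $m$ out of $N$ positive numbers is at most the $m$-th power of their mean. The average of the right side over all $S$ is therefore at most $Z_N$. Divide by $Z_N$ and take expectations. By exchangeability, every $S$ contributes the same amount. □

**Lemma 8.** *Under Conditions 1 and 2, the realised error $D_n$ of the strategy satisfies*
$$E\,\frac{(\Lambda_n-1)^2}{D_n+1/n}\le2AB^2 .$$

*Proof.* For $q\ge1/B$, Taylor's theorem gives
$$q-1-\ln q\ge\frac{(q-1)^2}{2\max\{1,q\}^2}\ge\frac{(1/q-1)^2}{2B^2}.$$
Take $q=Z_n/Z_{n-1}$, which is at least $1/B$ and has conditional mean at most $1$. This yields
$$E\big[(Z_{n-1}/Z_n-1)^2\mid X^{n-1}\big]\le2B^2D_{n-1}.$$
The error $D_n$ is a symmetric function of $X^n$. Convexity of the square, exchangeability and Condition 2 now give
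$$E\,\frac{(\Lambda_n-1)^2}{D_n+1/n}\le E\,\frac{(Z_{n-1}/Z_n-1)^2}{D_n+1/n}\le A\,E\,\frac{(Z_{n-1}/Z_n-1)^2}{D_{n-1}}\le2AB^2 .$$
Here $0/0$ is read as $0$: if $D_{n-1}=0$, the numerator vanishes almost surely. □

*Proof of Theorem 3.* Constants may now depend on $A$, $B$, $K$ and the switching prior. Let $\epsilon_t=E\min_kD_{k,t}$. Every oracle satisfies $r(p^*,p_\omega,t+1)\ge\epsilon_t$.

Suppose that after $t\ge1$ outcomes we choose $\hat k=\arg\min_kD_{k,t}$ and follow that strategy, unfrozen, for $m$ outcomes. The risk accumulated is $E\ln(Z_{\hat k,t}/Z_{\hat k,t+m})$. The variable in Lemma 7 for the strategy $\hat k$ is at most the sum of the corresponding $K$ variables, so its mean is at most $K$. Jensen's inequality and $\ln u\le u-1$ give
$$E\ln\frac{Z_{\hat k,t}}{Z_{\hat k,t+m}}\le\ln K+m\,E|\Lambda_{\hat k,t}-1|+\frac{Bm^2}t .$$
By the Cauchy-Schwarz inequality and Lemma 8,
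$$E|\Lambda_{\hat k,t}-1|\le\Big(\sum_kE\,\frac{(\Lambda_{k,t}-1)^2}{D_{k,t}+1/t}\Big)^{1/2}\big(\epsilon_t+1/t\big)^{1/2}\le C\big(\sqrt{\epsilon_t}+t^{-1/2}\big).$$
Since $m/\sqrt t\le1+m^2/t$, the risk accumulated is at most
$$C\big(1+m\sqrt{\epsilon_t}+m^2/t\big).\tag{11}$$

Fix the horizon $n$ and let $L=\lceil\ln n\rceil$. By Condition 1, every prediction of every $p_k$, and every mixture of them, has risk at most $\ln B$. The theorem is therefore immediate if $n<4L$.

Otherwise, let $J\ge1$ be the largest integer with $L(J+1)^2\le n$. For $j\le J$, let $I_j$ be the set of integers in $[Lj^2,L(j+1)^2)$, and choose $t_j\in I_j$ to minimise $\epsilon_t$. Put $t_{J+1}=n$ and $m_j=t_{j+1}-t_j$. Then
$$m_j\le L(4j+4)\le3|I_j|,\qquad m_j^2/t_j\le64L .$$

Let the oracle $\omega'$ use $p_1$ for the first $t_1$ outcomes, and choose a new strategy as above after each of $t_1,\dots,t_J$ outcomes. By (11) and the choice of the $t_j$,
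$$R(p^*,p_{\omega'},n)\le4L\ln B+CJL+C\sum_{t<n}\sqrt{\epsilon_t}\le C'JL+C\sqrt{n\,R(p^*,p_\omega,n)} .$$
The choice of $\omega'$ is constant on $J+1$ intervals, so by (1) the basic switch distribution incurs at most $O(JL)$ more. Finally, $JL\le\sqrt{nL}$. □
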